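\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\Nat}{\mathbb N}
\newcommand{\Rat}{\mathbb Q}
\newcommand{\OptCost}{\mathsf{OptCost}}
\newcommand{\dist}{\operatorname{dist}}

\title{On Polynomial Prices in One-Clock Timed Automata}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bhave, Krishna and Trivedi showed that nonlinear prices make optimal
reachability undecidable for timed automata with four clocks. We ask how many
clocks are needed, for automata with bounded clocks whose prices are
non-negative polynomials in the clock values and the delay. We show that one
clock that is never reset, and one location besides the target, already make it
undecidable whether a run of cost zero exists and whether the optimal cost is
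strictly below a budget. With more locations, prices of degree four suffice for
the first problem. In contrast, the optimal cost of a one-clock automaton can be
approximated within $\varepsilon$ in pseudo-polynomial time, and it is decidable
whether it equals zero. This last problem is undecidable with two clocks.
Non-strict comparison with a positive budget remains open for one clock.
\end{abstract}

\section{Introduction}

Timed automata~\cite{AD94} model real-time systems by finite control together
with clocks that can be tested and reset. Priced timed
automata~\cite{ALP01,BFH01} also charge for waiting and for taking edges, and the
basic problem is to find the cheapest way to a target. When the charge is
proportional to the delay, this problem is PSPACE-complete~\cite{BBBR07}.
Automata with a single clock are usually much easier than general ones.
Reachability is NL-complete~\cite{LMS04}, and both priced games~\cite{BLMR06} and
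cost-constrained branching-time model checking~\cite{BLM08} are decidable,
although they are undecidable with more clocks.

Less is known about nonlinear prices. Jurdzi\'nski and Trivedi~\cite{JT08}
extended the PSPACE bound to concave prices. Bhave, Krishna and
Trivedi~\cite{BKT16} allowed the price to be any function of the delay and of
the valuation at which the delay starts. Using four clocks and quadratic prices,
they reduced the halting problem to the existence of a run of cost zero. We know
of no undecidability result for this model with fewer clocks. For a different
nonstandard feature, sums of clocks in guards, the corresponding threshold was
recently shown to be three clocks~\cite{KLR26}.

It is natural to expect that one clock is safe. A cheapest run never needs to
reset the clock twice into the same location. It therefore consists of a few
sweeps in which the only real variable increases through a bounded interval,
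with no second variable in which to save a value. Each sweep is a shortest path
problem in a time-dependent network, of the kind studied since Orda and
Rom~\cite{OR90}.

In this paper we show that a single sweep with a single price polynomial is
already undecidable. In particular, no algorithm decides, given
$P\in\Rat[u,v]$, whether
\[
P(u_0,u_1)+P(u_1,u_2)+\dots+P(u_{n-1},u_n)\ \ge\ 0
\]
holds for all $n$ and all partitions $-1=u_0\le\dots\le u_n=1$. The reduction is
from Hilbert's tenth problem. As the clock approaches a point from the left, the
reciprocal of the remaining distance accumulates a sum of radicals, whose
coefficients are the unknowns. One step jumps over the point and squares this
sum, which computes all products of two unknowns at once. The steps leading away
from the point then check linear equations between these products.

We complement this with two algorithms for bounded one-clock automata with
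non-negative polynomial prices. The first approximates the optimal cost, and the
second decides whether it is zero. So with one clock we can decide whether there
are arbitrarily cheap runs, but not whether there is a free one. With two clocks
the first question becomes undecidable too.

Several ingredients have precedents. Bell and Hirvensalo~\cite{BH21} pack tuples
into sums of radicals in their work on quantum automata. One-dimensional
piecewise maps are known to simulate counter machines~\cite{KPS08}, but their
orbits move in both directions, which a clock cannot do. Our two-clock reduction
adapts the prices of~\cite{BKT16}, the vanishing exit cost of~\cite{BJM15}, and
a single-number encoding of the kind used for two-clock games in~\cite{GOV25}.
Moving waiting time to the cheapest location is a familiar device for linear
prices~\cite{BLMR06,VO26}.

Section~\ref{sec:def} gives the definitions and states the results.
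Section~\ref{sec:undec} contains the reductions and Section~\ref{sec:dec} the
algorithms. Section~\ref{sec:step} draws the consequences for step-bounded
analysis.

\section{Priced Timed Automata}\label{sec:def}

\paragraph{Timed automata.}
A timed automaton has finitely many clocks, a finite set $L$ of locations and a
finite set $E$ of edges. Each location has an invariant. Each edge has a guard
and a set of clocks that it resets. Guards and invariants are conjunctions of
comparisons between a clock and a number in $\Nat=\{0,1,\dots\}$. A \emph{step}
from a location $\ell$ and a valuation $\nu$ consists of a delay $t\ge0$, during
which the invariant of $\ell$ holds, followed by an edge whose guard holds at
$\nu+t$. After the resets, the invariant of the new location must hold. A
\emph{run} is a finite sequence of steps from a given initial location with all
clocks at zero. All our automata are \emph{bounded}: there is an integer
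$T\ge1$ such that every invariant keeps every clock at most $T$.

\paragraph{Polynomial prices.}
A priced timed automaton (PTA) assigns to each location $\ell$ a function
$\pi_\ell$ and to each edge $e$ a number $\psi(e)\in\Nat$. The step above, taken
along $e$, costs $\pi_\ell(\nu,t)+\psi(e)$, and the cost of a run is the sum over
its steps~\cite{BKT16}. The PTA is \emph{polynomial} if every $\pi_\ell$ is a
polynomial with rational coefficients that is non-negative whenever $\nu\ge0$,
$t\ge0$ and $\nu+t\le T$. We write $\OptCost$ for the infimum of the costs of
runs to a given target location, and $\OptCost_N$ for the infimum over such runs
with at most $N$ steps.

Let $d\ge1$ bound the degrees of the prices of $\mathcal A$, and let $\sigma$ be
the sum of the absolute values of all price coefficients and edge prices. The
\emph{magnitude} of $\mathcal A$ is $\|\mathcal A\|=(T+1)^d(1+\sigma)$.

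A \emph{single-loop} PTA has one clock $x$ and one location besides the target.
This location has invariant $x\le2$, an unguarded self-loop, and an edge with
guard $x=2$ to the target. There are no resets and no edge prices. Its runs to
the target are exactly the partitions $0=x_0\le\dots\le x_n=2$.

\paragraph{Summary of our results.}
The main result concerns this smallest class of automata. The degree of the
price is part of the input.

\begin{theorem}\label{thm:main}
The following problems are undecidable for single-loop polynomial PTA.
\begin{enumerate}
\item[(a)] Does some run of cost zero reach the target? This holds even under
the promise that $\OptCost=0$.
\item[(b)] Given $B\in\Nat$, is $\OptCost<B$? This holds even under the promise
that $\OptCost\le B$. Hence $\OptCost=B$ is undecidable as well.
\end{enumerate}
\end{theorem}

Locations can be traded for degree.

\begin{theorem}\label{thm:quartic}
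It is undecidable whether a run of cost zero reaches the target in a one-clock
polynomial PTA with no resets, with prices of degree at most four, and with no
cycles other than self-loops.
\end{theorem}

Our positive results allow arbitrary guards, resets and edge prices.

\begin{theorem}\label{thm:approx}
Let $\mathcal A$ be a one-clock polynomial PTA whose target is reachable, and
let $\varepsilon\in(0,1]$ be rational. Some run to the target has cost at most
$\OptCost+\varepsilon$ and at most $W/\varepsilon^2$ steps, where $W$ is
polynomial in the size and the magnitude of $\mathcal A$. Such a run can be
computed in time polynomial in the size of the input, $\|\mathcal A\|$ and
$1/\varepsilon$.
\end{theorem}

\begin{theorem}\label{thm:zero}
Whether $\OptCost=0$ is decidable for one-clock polynomial PTA. It is
undecidable for two-clock polynomial PTA, even with quadratic prices.
\end{theorem}

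We use two standard facts of real algebraic geometry~\cite{BPR06}. The
first-order theory of the reals has effective quantifier elimination, and a
semialgebraic subset of $\mathbb R$ is a finite union of points and intervals.

\section{Undecidability}\label{sec:undec}

By Matiyasevich's theorem~\cite{Mat93}, it is undecidable whether a finite
system of equations of the forms $a_i=1$, $a_i+a_j=a_l$ and $a_ia_j=a_l$ has a
solution in $\Nat$. For a finite set $\Gamma$ of reals, $\Nat\Gamma$ denotes the
set of finite sums of elements of $\Gamma$, including $0$.

In the one-clock reductions we describe a delay from $x$ to $x+t$ by
\[
u=x-1,\qquad v=x+t-1,\qquad -1\le u\le v\le1 .
\]
The \emph{height} of $u\ne0$ is $\hat u=1/|u|$. We call the step $(u,v)$
\emph{left} if $v<0$, \emph{right} if $u>0$, and \emph{crossing} if $u<0<v$. A
run starts and ends at height $1$. The quantity
\[
\tau(u,v)=\frac1u-\frac1v=\frac{v-u}{uv}
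\]
is the gain in height on a left step and the loss in height on a right step. It
is negative on a crossing step.

\subsection{Proof of Theorem~\ref{thm:main}}

\paragraph{Encoding the equations.}
Fix a system in the unknowns $a_1,\dots,a_k$, with $k\ge1$, and put $a_0=1$.
Each equation is a homogeneous linear equation in the products $z_{ij}=a_ia_j$,
$0\le i\le j\le k$. Let $\Lambda$ be the monoid of all solutions $(z_{ij})$ in
$\Nat$ of these linear equations. Its minimal nonzero elements form a finite,
computable generating set $H$~\cite{CD94}.

Put $s_i=2^i-1$ and $S=2^k$. Choose a prime $D>7S$ and let $\xi=2^{1/D}$. Define
\begin{gather*}
\theta(z)=\xi^S\Big(\sum_i z_{ii}\,\xi^{2s_i}+2\sum_{i<j}z_{ij}\,\xi^{s_i+s_j}\Big),
\qquad
\Gamma=\{\xi^{s_1},\dots,\xi^{s_k}\}\cup\theta(H),\\
\mathcal M=1+\Nat\Gamma,\qquad g(m)=1+\xi^Sm^2 .
\end{gather*}

\begin{lemma}\label{lem:arith}
The system has a solution in $\Nat$ if and only if $g(m)\in\mathcal M$ for some
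$m\in\mathcal M$.
\end{lemma}

\begin{proof}
Given a solution, let $m=\sum_{i=0}^ka_i\xi^{s_i}\in\mathcal M$ and
$z_{ij}=a_ia_j$. Then $z\in\Lambda$ and $g(m)=1+\theta(z)\in\mathcal M$.

Conversely, let $m$ and $n=g(m)$ lie in $\mathcal M$. Expanding the generators,
write $m=p(\xi)$ and $n=q(\xi)$ with $p,q\in\Nat[Z]$. The generators $\xi^{s_i}$
contribute exponents in $[1,S-1]$, and the generators in $\theta(H)$ contribute
exponents in $[S,3S-2]$. Both $q$ and $1+Z^Sp^2$ thus have degree less than $D$.
As $Z^D-2$ is irreducible, $q=1+Z^Sp^2$.

Comparing degrees gives $\deg p\le S-1$. So $m$ uses no generator from
$\theta(H)$, and $m=\sum_{i=0}^ka_i\xi^{s_i}$ with $a_0=1$ and $a_i\in\Nat$.
Since $Z^S$ divides $q-1$, the number $n$ uses only generators from $\theta(H)$.
So $n=1+\theta(z)$ for some $z\in\Lambda$. The sums $s_i+s_j$ with $i\le j$ are
pairwise distinct, so comparing coefficients gives $z_{ij}=a_ia_j$. Hence
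$(a_1,\dots,a_k)$ is a solution.
\end{proof}

\paragraph{The price polynomials.}
Every $\gamma\in\Gamma$ is an irrational algebraic integer greater than $1$.
Since $D$ is prime, $\gamma$ generates $\Rat(\xi)$. This field has exactly one
real embedding, so $\gamma$ is the only real root of its minimal polynomial. Let
$F$ be the product of these minimal polynomials, and let $f=\deg F$. Then $F$ is
monic with integer coefficients, its real roots are the elements of $\Gamma$,
and they are simple. We can therefore compute a rational $c>0$ with
$|F(\tau)|\ge c\,\dist(\tau,\Gamma)$ for all real $\tau$. Define the integer
polynomials
\[
Y(u,v)=(uv)^fF\Big(\frac{v-u}{uv}\Big),\qquad
X(u,v)=\big((1-v)u^2\big)^D-2^Sv^D .
\]

\begin{lemma}\label{lem:steps}
Let $-1\le u\le v\le1$.
\begin{enumerate}
\item On a left or right step, $|X|\ge|v|^D$ and
$|Y|\ge c\,|uv|^f\dist(\tau,\Gamma)$. Moreover $Y=0$ if and only if
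$\tau\in\Gamma$.
\item On a crossing step, $Y\ne0$ and $|X|\ge u^2v^D\,|\hat v-g(\hat u)|$.
Moreover $X=0$ if and only if $\hat v=g(\hat u)$.
\item If $uv=0$ and $u\ne v$, then $XY\ne0$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $uv\ne0$ we have $Y=(uv)^fF(\tau)$, which gives the claims about $Y$ in (1)
and (2). Write $X=\alpha^D-\beta^D$ with $\alpha=(1-v)u^2\ge0$ and
$\beta=\xi^Sv$. On a left step, $X\ge 2^S|v|^D$. On a right step $\alpha\le v$,
so $|X|\ge(2^S-1)v^D$. On a crossing step $\beta\ge v>0$, so
$|X|\ge|\alpha-\beta|\,v^{D-1}$, and $\alpha-\beta=u^2v\,(\hat v-g(\hat u))$. In
case (3), $Y=(v-u)^f$, and $X$ is either $u^{2D}$ or $-2^Sv^D$.
\end{proof}

Call a left or right step \emph{exact} if $\tau\in\Gamma$. Exact left steps lead
from $-1$ to precisely the points $-1/m$ with $m\in\mathcal M$. Exact right
steps lead to $1$ from precisely the points $1/n$ with $n\in\mathcal M$.

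\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Take the price $P_0=X^2Y^2$. By Lemma~\ref{lem:steps}(3), a run of cost zero
never visits $0$. It therefore consists of left steps, one crossing step and
right steps. By parts (1) and (2), such a run has cost zero exactly when its
left and right steps are exact and its crossing step leads from a height $m$ to
the height $g(m)$. By Lemma~\ref{lem:arith}, such a run exists if and only if
the system is solvable.

For any $m\in\mathcal M$ there is a run that takes exact steps to $-1/m$,
crosses to $1/m$, and takes exact steps to $1$. It costs $P_0(-1/m,1/m)$, which
tends to $P_0(0,0)=0$ as $m\to\infty$. So $\OptCost=0$ in all cases.
\end{proof}

The last paragraph shows that an inexact crossing can be arbitrarily cheap. For
part (b) we reward the crossing, by an amount so small that it cannot pay for
any violation of the equations.

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
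Let $J$ be an integer with $Y^2\le J$ on $[-1,1]^2$. For a large odd integer
$C$, fixed below, put
\[
P_1=Y^2\,\big(X^2+(uv/2)^C\big).
\]
On a step that is not crossing, $P_1\ge X^2Y^2\ge0$. On a crossing step,
$|uv|\le v-u$ gives $P_1\ge-J(v-u)$. So $P_1+J(v-u)$ is a non-negative price.
With this price and $B=2J$, a run to the target costs $B+\sum P_1$, where the
sum is over its steps. The runs through $\pm1/m$ from part (a) show that
$\OptCost\le B$.

If the system is solvable, consider the run of cost zero from part (a). On its
exact steps $Y=0$. On its crossing step $X=0$, $Y\ne0$ and $uv<0$. Hence
$\sum P_1<0$ and $\OptCost<B$.

Conversely, suppose that a run has $\sum P_1<0$. It has a crossing step $(u,v)$
with $P_1(u,v)<0$, and all its other steps are left or right steps. Put
$m=\hat u$, $n=\hat v$ and $\delta=|uv|/2\le1/2$. Every point of the run has
absolute value at least $\delta$. Below, $O(1)$ stands for a number computable
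from the system, independent of $C$ and of the run. Because $\delta\le1/2$,
every such number is itself at most $\delta^{-O(1)}$.

From $P_1(u,v)<0$ we get $X(u,v)^2<\delta^C$, so Lemma~\ref{lem:steps}(2) yields
\[
|n-g(m)|\le\delta^{C/2-O(1)} .
\]
Also $P_1(u,v)\ge-J\delta^C$, so every other step has $X^2Y^2<J\delta^C$. By
Lemma~\ref{lem:steps}(1), every other step satisfies
\[
\dist(\tau,\Gamma)\le\delta^{C/2-O(1)} .
\]
For large $C$ this is at most $1/2$. Each of these steps then changes the height
by at least $1/2$, so there are at most $2/\delta$ of them on either side.
Replacing each $\tau$ by a nearest element of $\Gamma$, we obtain
$m^*,n^*\in\mathcal M$ within $\delta^{C/2-O(1)}$ of $m$ and $n$. For large $C$
we have $m^*,n^*\le2/\delta$, and therefore
\[
\zeta=n^*-g(m^*)\quad\text{satisfies}\quad|\zeta|\le\delta^{C/2-O(1)} .
\]
Both $n^*$ and $g(m^*)$ are polynomials in $\xi$ with coefficients in $\Nat$,
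and all conjugates of $\xi$ have modulus $\xi$. So every conjugate of $\zeta$
has modulus at most $n^*+g(m^*)\le\delta^{-O(1)}$. The norm of $\zeta$ is thus
an integer of absolute value at most $\delta^{C/2-O(1)}$.

All the requirements on $C$ are computable from the system. Fix $C$ so that they
hold and the last exponent is positive. Then the norm is $0$, so $n^*=g(m^*)$,
and the system is solvable by Lemma~\ref{lem:arith}.
\end{proof}

The statement about partitions in the introduction is the case $P=P_1$. The
model of~\cite{BKT16} also permits discontinuous prices. For the semialgebraic
price that is $0$ where $P_0$ vanishes and $1$ elsewhere, part (a) shows that
the non-strict problem $\OptCost\le0$ is undecidable for single-loop automata.

\subsection{Proof of Theorem~\ref{thm:quartic}}

To keep the degree low we use only square roots, and generators with at most two
terms.

\paragraph{Encoding the equations.}
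Start from a nonempty system. Replace each occurrence of an unknown by a fresh
copy, and link the copies by equations $a=a'$. Then multiply each term of degree
less than two by fresh \emph{fixed} unknowns, whose value is required to be $1$.
The other unknowns are \emph{free}. Now every equation has the form $\mu=\mu'$
or $\mu+\mu'=\mu''$, where each term is a product of two distinct unknowns, and
no such product occurs twice in the system.

Assign distinct primes $p_i$ to the unknowns $a_i$. For each product
$\mu=a_ia_j$ with $i<j$ put $w_\mu=2\sqrt{p_ip_j}$. These numbers and $1$ are
linearly independent over $\Rat$~\cite{Bes40}. Let $\Theta$ consist of
\begin{itemize}
\item the number $1$, and $w_\mu$ for each product $\mu$ that does not occur in
the system;
\item $w_\mu+w_{\mu'}$ for each equation $\mu=\mu'$;
\item $w_\mu+w_{\mu''}$ and $w_{\mu'}+w_{\mu''}$ for each equation
$\mu+\mu'=\mu''$.
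\end{itemize}
Put
\[
U=\sum_{i\text{ fixed}}\sqrt{p_i}+\sum_{i\text{ free}}\Nat\sqrt{p_i},
\qquad V=1+\Nat\Theta .
\]
For $m=\sum a_i\sqrt{p_i}\in U$ we have
$m^2=\sum a_i^2p_i+\sum_{i<j}a_ia_jw_{a_ia_j}$, and the first sum is a positive
integer. Comparing coefficients, $m^2\in V$ if and only if $(a_i)$ is a
solution.

\paragraph{Generating $U$ and $V$.}
A \emph{multiplier} is a number $\lambda>1$ that is either rational or a
quadratic irrational with a negative conjugate $\bar\lambda$. A \emph{program}
starts from the number $1$ and executes a fixed list of instructions of three
kinds: multiply by a multiplier, add a positive rational once, or add a positive
rational any number of times (possibly zero).

Let $G$ be the multiplicative group generated by the multipliers. The inverse of
a multiplier has an integer multiple that is a multiplier. Hence every element
of $G$ has a rational multiple that is a nonempty product of multipliers. The
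numbers $\sqrt{p_i}$ and $w_\mu$ lie in $G$. So does $w_\mu+w_{\mu'}$: if
$w_\mu<w_{\mu'}$, it equals $w_\mu(1+\sqrt r)$ for a rational non-square $r>1$.
Thus each of $U$ and $V$ has the form $\sum_{i=0}^{l}A_i\beta_i$, where
$\beta_i\in G$, each $A_i$ is $\{1\}$ or $\Nat$, and $A_0=\{1\}$.

Horner's rule gives a program whose set of outputs is a rational multiple of
such a set. Suppose that the current set of values is
$(q_j/\beta_j)\sum_{i\le j}A_i\beta_i$ with $q_j$ a positive rational. This holds
initially with $q_0=1$. Multiply by a product of multipliers of the form
$q\beta_j/\beta_{j+1}$ with $q$ rational, and put $q_{j+1}=qq_j$. Then add
$q_{j+1}$ once or repeatedly, according to $A_{j+1}$. At the end, multiply by a
suitable rational multiple of $\beta_l$. We obtain programs with output sets
$q'U$ and $q''V$, in which every addition lies between two multiplications.

\paragraph{The automaton.}
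The automaton is a chain of locations. First comes one location for each
instruction of the program for $U$, with invariant $x<1$. Next comes a crossing
location with invariant $x\le2$. Last comes one location for each instruction of
the program for $V$, in reverse order, with invariant $1<x\le2$. The edge into
the target has guard $x=2$. The location of a repeatable addition has a
self-loop and can be bypassed by an edge between its neighbours. Each price is
the square of the following polynomial, with $\kappa=q''/q'^2$:
\[
\begin{array}{l|ll}
\text{instruction}&\text{left part}&\text{right part}\\\hline
\text{add }q&v-u-quv&v-u-quv\\
\text{multiply by a rational }\lambda&u-\lambda v&v-\lambda u\\
\text{multiply by an irrational }\lambda&(u-\lambda v)(u-\bar\lambda v)&(v-\lambda u)(v-\bar\lambda u)\\\hline
\text{crossing}&\multicolumn{2}{c}{u^2-\kappa v}
\end{array}
\]
All prices have rational coefficients and degree at most four. In the left and
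right parts $u$ and $v$ have the same sign, so the factors containing
$\bar\lambda$ do not vanish.

The runs of cost zero are therefore exactly those that execute the first program
on the height, cross from a height $h$ to the height $\kappa h^2$, and execute
the second program backwards down to height $1$. Every instruction increases the
height, so the required delays are non-negative. Such a run exists if and only
if $\kappa(q'm)^2=q''m^2$ lies in $q''V$ for some $m\in U$, that is, if and only
if the system is solvable. \qed

\subsection{Proof of Theorem~\ref{thm:zero}: two clocks}

Take a deterministic two-counter machine, started with empty counters, whose
instructions are increments, conditional decrements and a halting instruction.
Halting is undecidable~\cite{Min67}. We encode the counter values $c_1,c_2$
after $j$ instructions by $z=2^{-c_1}3^{-c_2}5^{-j}$. The location of an
instruction is entered with $x=z$ and $y=0$. To set up $z=1$, the initial
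location waits at no cost until $y=1$ and resets $y$. All invariants contain
$x\le2$ and $y\le2$.

Write $w=1-y$. A \emph{$\lambda$-location} has price $((1-\lambda)(1-y)-t)^2$,
so a delay of cost zero in it multiplies $w$ by $\lambda$. Instruction locations
are $1$-locations. From each of them a run may \emph{exit}: it passes through a
location with price $x^2$ to the target. From a non-halting instruction it may
instead proceed as follows.
\begin{enumerate}
\item It visits any sequence of $\frac12$-, $\frac13$- and $\frac15$-locations
under the invariant $x\le1$, which says $w\ge z$. The finite control records
whether $\frac12$ and whether $\frac13$ was used. The sequence ends with the
guard $x=1$, which says $w=z$. By unique factorisation, if the cost is zero then
the record shows which counters are nonzero.
\item It visits one $\lambda$-location and resets $x$ on leaving. Here $\lambda$
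is $\frac1{10}$ or $\frac1{15}$ for an increment, $\frac25$ or $\frac35$ for a
decrement, and $\frac15$ if the tested counter is zero.
\item It waits at no cost until $y=1$, resets $y$, and enters the next
instruction with $x=\lambda z$.
\end{enumerate}
If the machine does not halt, a run can simulate $j$ instructions at no cost and
exit at cost at most $25^{-j}$. So $\OptCost=0$.

Suppose that the machine halts. Any sequence of steps of cost zero simulates it
faithfully, and each phase~1 is finite because $w\ge z>0$. So no such sequence
is infinite. None reaches the target, because exiting costs $z^2>0$. Now there
are finitely many edges, the delays are bounded, all constraints are closed, and
the prices are continuous and non-negative. By a diagonal argument, runs to the
target with costs tending to zero would converge to a sequence of steps of cost
zero that is infinite or reaches the target. Hence $\OptCost>0$. \qed

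\section{Decidable Problems}\label{sec:dec}

Fix a one-clock polynomial PTA $\mathcal A$ with $n$ locations whose target is
reachable.

\paragraph{Walks and stretches.}
The constants of $\mathcal A$, together with $0$ and $T$, divide $[0,T]$ into $m$
\emph{regions}, each a point or an open interval. Whether a step is legal
depends only on its edge and on the regions $R\le R'$ in which its delay starts
and ends. We form a graph whose vertices are pairs of a location and a region.
For each legal triple $(e,R,R')$, where $e$ leads from $\ell$ to $\ell'$, there
is an \emph{arc} $a$ from $(\ell,R)$ to $(\ell',R')$, or to $(\ell',\{0\})$ if
$e$ resets the clock.

A \emph{configuration} $p=(s,x)$ consists of a vertex $s$ and a value $|p|=x$ in
the closure of its region. A \emph{move} along $a$ lets the clock advance from
$x\in\overline R$ to some $x'\in\overline{R'}$ with $x'\ge x$, and resets it if
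$e$ does. It costs
\[
P_a(x,x')=\pi_\ell(x,x'-x)+\psi(e)=h_a(x)+(x'-x)\,r_a(x,x'),
\]
where $h_a(x)=P_a(x,x)\ge0$ and $r_a$ is a polynomial. On the triangle
$0\le x\le x'\le T$, the number $K=\lceil3d\|\mathcal A\|\rceil$ bounds $|P_a|$,
$|r_a|$ and their Lipschitz constants for the maximum norm.

A \emph{walk} is a sequence of moves. Every run is a walk. Conversely, a walk
from the initial configuration becomes a run if each value $x$ attached to a
region $R$ is replaced by $(1-\iota)x+\iota\operatorname{mid}(R)$, for a small
$\iota>0$. This changes the cost by at most $KT\iota$ per move. So $\OptCost$ is
the infimum over walks. A simple path to the target, followed through the
midpoints of the regions, shows that $\OptCost\le nmK$.

An arc is \emph{internal} if $R=R'$ and it does not reset the clock, and
\emph{external} otherwise. A \emph{stretch} is a possibly empty walk along
internal arcs. If two resets lead to the same location, the part of the walk
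between them can be deleted. We may therefore restrict attention to walks with
at most $M=(n+1)m$ external moves, and hence at most $M+1$ maximal stretches.

\subsection{Proof of Theorem~\ref{thm:approx}}

Take such a walk of cost at most $\OptCost+\varepsilon/4$. Since
$h_a(x)\le P_a(x,x')+K(x'-x)$, the sum of $h_a(x)$ over its internal moves is at
most $V=nmK+1+(M+1)KT$.

Let $1/\eta$ be a positive integer, and cut $[0,T]$ into the windows
$[j\eta,(j+1)\eta)$. A \emph{block} is a maximal part of a stretch whose values
lie in one window. We shorten each nonempty block, say from value $y$ to value
$y'$, as follows. Select a move of the block with the least value of
$r_a(x,x')$. Delete cycles from the sequence of arcs before it and from the
sequence after it, until both are simple paths. Take the first path with zero
delays at $y$, the selected arc from $y$ to $y'$, and the second path with zero
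delays at $y'$. The new block has the same endpoints, has at most $2n-1$ moves,
and uses each arc at most three times.

We bound the increase in cost. By the choice of the selected move, the sum of
the terms $(x'-x)r_a(x,x')$ in the block grows by at most $K\eta(y'-y)$. This
adds up to at most $KT\eta$ per stretch. The terms $h_a$ of deleted moves were
non-negative. In each retained move, $h_a$ is now evaluated at another point of
the same window, so it grows by at most $K\eta$. Put
$\vartheta=K\sqrt\eta\ge K\eta$ and distinguish two cases.
\begin{itemize}
\item At most $V/\vartheta$ retained moves had $h_a(x)\ge\vartheta$. Together
they add at most $V\sqrt\eta$.
\item For any other retained move, the old and new values of $h_a$ are at most
$2\vartheta$. The increase is then at most the oscillation of
$\min(h_a,2\vartheta)$ on the window. Since $h_a$ has at most $d$ monotone
pieces, these oscillations sum to at most $2d\vartheta$ over all windows. So
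these moves add at most $6d|E|\vartheta$ per stretch.
\end{itemize}
The total increase is at most $W_0\sqrt\eta$, where
$W_0=V+(M+1)K(6d|E|+T)$. Choose $1/\eta=\lceil(4W_0/\varepsilon)^2\rceil$. The
new walk costs at most $\OptCost+\varepsilon/2$, and its number of moves is at
most
\[
N=M+2n(M+1)(T/\eta+1).
\]

Now round all values down to multiples of $1/Q$, where
$Q=\lceil4NK/\varepsilon\rceil$. Rounding is monotone and fixes the endpoints of
the regions, so the result is a walk. It costs at most
$\OptCost+3\varepsilon/4$. A cheapest walk with at most $N$ moves and values on
this grid is found by dynamic programming over at most $nm(TQ+1)$
configurations. Finally we turn that walk into a run, using
$\iota=\varepsilon/(4NKT)$. \qed

\subsection{Proof of Theorem~\ref{thm:zero}: one clock}

By Theorem~\ref{thm:approx}, $\OptCost>0$ is semi-decidable. We show that
$\OptCost=0$ always has a finite certificate. Write $p\leadsto q$ if there are
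stretches from $p$ to $q$ of arbitrarily small cost. This relation is reflexive
and transitive. A sequence of configurations converges if its vertices are
eventually constant and its values converge.

\begin{lemma}\label{lem:closed}
\begin{enumerate}
\item If there are stretches from $p_j$ to $q_j$ with costs tending to zero, and
$p_j\to p$ and $q_j\to q$, then $p\leadsto q$. In particular, $\leadsto$ is
closed.
\item If $p\leadsto q$ and $|p|<c<|q|$, then there is an internal move of cost
zero from some $p'$ to some $q'$ with $p\leadsto p'$, $q'\leadsto q$ and
$|p'|\le c\le|q'|$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) If infinitely many of the stretches are empty, then $p=q$. Otherwise, set
the first value of the $j$th stretch to $|p|$ and the last to $|q|$, and clamp
the others to $[|p|,|q|]$. No value changes by more than some $\delta_j\to0$.
Delete cycles among the moves that now stay at $|p|$, and among those that stay
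at $|q|$. At most $2n$ of the remaining moves were altered, so the cost grows by
at most $2nK\delta_j$.

(2) Each stretch from $p$ to $q$ has a move from a value at most $c$ to a value
at least $c$. Take stretches with costs tending to zero, pass to a subsequence
along which these moves converge, and apply (1) on both sides.
\end{proof}

\paragraph{Certificates.}
Call an internal arc \emph{light} if $h_a$ is the zero polynomial, and
\emph{flat} if in addition $r_a(x,x)$ is the zero polynomial. A move along a
light arc with zero delay is free, and a move along a flat arc costs at most
$K(x'-x)^2$. A \emph{slide} is a pair of configurations $(s,x),(s,x')$ with
$x\le x'$, such that some closed path of light arcs starts at $s$ with a flat
arc.

Let the relation $Z_0$ consist of the identity, the internal moves of cost zero,
and the slides. Let $Z_{j+1}$ consist of $Z_j\circ Z_j$ and all pairs of
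configurations $(s,y),(s,y')$ with $y<y'$ that satisfy one of
\begin{align}
&\forall x\in[y,y')\ \ \exists x'\in(x,y']:\quad(s,x)\,Z_j\,(s,x'),\label{eq:fwd}\\
&\forall x'\in(y,y']\ \ \exists x\in[y,x'):\quad(s,x)\,Z_j\,(s,x').\label{eq:bwd}
\end{align}
The relations $Z_j$ increase with $j$, and each is effectively semialgebraic.
Their union $Z$ is transitive.

\begin{lemma}\label{lem:cert}
We have $p\leadsto q$ if and only if $p\,Z\,q$.
\end{lemma}

\begin{proof}
\emph{If.} For a slide, go round the closed path $N$ times, with delay
$(x'-x)/N$ on its first arc and zero delay elsewhere. This costs at most
$KT^2/N$. Next suppose that $Z_j$ is contained in $\leadsto$ and that
\eqref{eq:fwd} holds. The set of $x\in[y,y']$ with $(s,y)\leadsto(s,x)$ is
nonempty and closed. By \eqref{eq:fwd}, its maximum is $y'$. The case of
\eqref{eq:bwd} is symmetric.

\emph{Only if.} Call a value \emph{critical} if it is a zero of $h_a$ for a
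non-light internal arc $a$, or a zero of $r_a(x,x)$ for a light, non-flat arc
$a$. There are finitely many critical values. Note that $r_a(x,x)\ge0$ on
$[0,T]$ for light arcs, because $P_a\ge0$. Let $p\leadsto q$ and
$I=[|p|,|q|]$.

\medskip\noindent
\emph{Case 1: $I$ is a point or contains no critical value.} We show that a
finite $Z_0$-chain leads from $p$ to $q$. If $I$ is a point, the moves in $I$
have finitely many possible costs, so a cheap enough stretch is free.

Otherwise, by compactness, there is $\mu>0$ with the following property. Among
the moves in $I$ with delay at most $\mu$, those along non-light arcs cost at
least $\mu$, and those along light, non-flat arcs cost at least $\mu$ times
their delay. Take stretches from $p$ to $q$ with costs below $\mu$ and tending
to zero. Cut each at its moves of delay greater than $\mu$, of which there are
at most $T/\mu$. The pieces in between use only light arcs. If a piece uses some
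flat arc twice, leave it whole. Otherwise cut it further at its flat moves, of
which there are at most $|E|$. Pass to a subsequence along which the shape of
this decomposition is constant and the endpoints of all its parts converge.

The moves at which we cut converge to moves of cost zero. A piece that uses a
flat arc twice contains a closed path as in the definition of a slide. Its limit
endpoints are thus joined by light moves of zero delay, a slide, and further
light moves of zero delay. In any other piece the total delay is at most the
cost divided by $\mu$, and so tends to zero. Its limit endpoints are joined by
light moves of zero delay.

\medskip\noindent
\emph{Case 2: $|p|<|q|$, and $c=|q|$ is the only critical value in $I$.} Apply
Lemma~\ref{lem:closed}(2) at the midpoint of $I$, and Case~1 to $p\leadsto p'$.
This gives a $Z_0$-chain from $p$ to some $q'\leadsto q$ that is at least
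halfway to $c$. If $|q'|=c$, Case~1 finishes the proof. Otherwise repeat from
$q'$. If this never stops, we obtain an infinite $Z_0$-chain from $p$. Its
values are below $c$ and tend to $c$, and each of its elements is related to $q$
by $\leadsto$.

The pairs $(s,s')$ of vertices that occur consecutively infinitely often in this
chain form a strongly connected graph. For each such pair, the set
\[
\{x<c:\ (s,x)\,Z_0\,(s',x')\text{ for some }x'\in[x,c)\}
\]
is semialgebraic and accumulates at $c$. It therefore contains an interval
$(c-\delta,c)$. The chain increases strictly infinitely often, so for at least
one pair the same holds with $x'\in(x,c)$. Take one $\delta$ that works for all
pairs, and follow a cycle through this pair, from a vertex $s$ back to $s$. For
some $j$, every $x\in(c-\delta,c)$ then has an $x'\in(x,c)$ with
$(s,x)\,Z_j\,(s,x')$.

By \eqref{eq:fwd}, $(s,y)\,Z_{j+1}\,(s,c)$ for all $y\in(c-\delta,c)$. The chain
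visits $(s,y)$ for values $y$ arbitrarily close to $c$. Hence $p\,Z\,(s,c)$, and
$(s,c)\leadsto q$ because $\leadsto$ is closed. Case~1 gives $(s,c)\,Z\,q$.

\medskip\noindent
\emph{Case 3: $|p|<|q|$, and $|p|$ is the only critical value in $I$.} This is
the mirror image of Case~2. The chain is built backwards from $q$, and
\eqref{eq:bwd} replaces \eqref{eq:fwd}.

\medskip
In general, fix a finite set containing the critical values and a point strictly
between any two of them. We use induction on the number of its elements in the
interior of $I$. If there are none, one of the three cases applies. Otherwise
apply Lemma~\ref{lem:closed}(2) at one of them, and use the induction hypothesis
on both sides.
\end{proof}

By compactness and Lemma~\ref{lem:closed}(1), $\OptCost=0$ if and only if the
initial configuration is joined to the target by at most $M$ external moves of
cost zero, interleaved with pairs in $\leadsto$. By Lemma~\ref{lem:cert}, this
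holds if and only if, for some $j$, it holds with $Z_j$ in place of $\leadsto$.
For each $j$ the latter is a first-order sentence over the reals. So
$\OptCost=0$ is semi-decidable, as is its complement. \qed

\section{Step-Bounded Cost-Optimal Reachability}\label{sec:step}

Bhave, Krishna and Trivedi~\cite{BKT16} handle nonlinear prices in practice by
bounding the number of steps and calling an SMT solver. Our results show what
this method can guarantee with one clock.

\begin{corollary}
For every one-clock polynomial PTA whose target is reachable,
$\OptCost_N-\OptCost=O(N^{-1/2})$, with a computable constant. However, no
computable function of the automaton bounds the length of a shortest optimal
run, even among single-loop polynomial PTA that have an optimal run.
\end{corollary}

\begin{proof}
The first claim follows from Theorem~\ref{thm:approx}. For each $N$, the
existence of a run of cost zero with at most $N$ steps is a first-order
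sentence. A computable bound would thus decide the promise problem of
Theorem~\ref{thm:main}(a).
\end{proof}

The step bound must depend on the precision. The single-loop PTA with price
$t^2$ has $\OptCost=0$ and $\OptCost_N=4/N$. For this reason we have not used the
approximation result of~\cite{BKT16} for Lipschitz prices of the delay alone,
whose proof counts steps by the diameter of the region graph.

\section{Conclusion and Future Work}

With polynomial prices, one clock is enough to make zero-cost reachability and
strict budget comparison undecidable, even with no resets and a single price.
For bounded one-clock automata with non-negative polynomial prices, the optimal
cost can nevertheless be approximated, and it is decidable whether it is zero.
For the latter question one clock is the exact limit.

We have not settled whether $\OptCost\le B$ is decidable for one-clock
polynomial PTA when $B>0$. Its complement is semi-decidable by
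Theorem~\ref{thm:approx}, so a reduction like ours, in which a solution makes the
cost smaller, cannot show that it is undecidable. We also leave open zero-cost
reachability with one clock and prices of degree two or three, and the
complexity of deciding $\OptCost=0$.

\end{document}
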